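# On the Identifiability of Poisson Branching Structural Causal Model Using Mean and Covariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts of events that trigger one another can be described by the Poisson Branching Structural Causal Model (PB-SCM), in which each variable is a sum of thinned parent counts and Poisson noise. The main identifiability theorem for this model, due to Xiang et al. [2024], states that the distribution determines the skeleton and the direction of every edge whose head has a second parent. Its proof expands the probability generating function and tracks individual monomials through a series of local structures. We give a short proof that uses only the mean and the covariance. The variables whose variance equals their mean form an ancestral set, in which adjacencies and colliders can be read off directly. Deleting the edges of this set changes the covariance in a known way, and induction on the number of edges finishes the argument. The proof does not assume faithfulness. It covers all thinning coefficients in $(0,1]$, including the value $1$, where the original rank conditions can fail.

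## 1 Introduction

Many counts record events that are set off by other events: a visit to a shop may produce an order, and a network fault may produce an alarm. The PB-SCM (Qiao et al. [2024]) models this by letting each event at a vertex trigger an event at each child with a fixed probability, while further events arrive as Poisson noise. The direction of an isolated edge is in general not identifiable, so it is natural to ask how much of a larger graph the distribution reveals.

Xiang et al. [2024] show that it reveals the skeleton, and also the direction of $X_i\to X_j$ whenever $X_j$ has another parent (their Theorems 4 and 7). They derive a closed form for the probability generating function (PGF), expand it over subsets of children, and restrict it to two or three vertices. They then examine edges, chains, forks, colliders and triangles separately. The argument passes through six intermediate theorems and seven lemmas. It also needs products of factors $1-\alpha_{ij}$ to be nonzero, although the model allows $\alpha_{ij}=1$.

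In this paper, we prove the theorem from one observation: *overdispersion first appears where two correlated parents meet*. Upstream of such vertices, the graph is simple enough to be read from the covariance matrix. Once that part has been recorded, its edges can be deleted and the same step repeated.

We make three contributions. 1) We give a self-contained proof of the identifiability theorem, consisting of four short covariance computations and an induction (Appendix A). 2) The proof yields a stronger statement: the first two moments suffice, on the whole parameter range. 3) Separately from the main proof, we give short derivations of the closed-form PGF and of the three rank conditions, the latter for coefficients below $1$ (Appendix B).

## 2 Related work

Qiao et al. [2024] introduced the PB-SCM and oriented some of its edges using high-order cumulants. The closest work is Xiang et al. [2024], which contains the theorem considered here and, to our knowledge, its only earlier proof. Qiao et al. [2026] extend the PGF approach to latent confounders. Gao et al. [2026] identify the whole graph under binomial thinning when every nonsink has non-Poisson noise, a condition that excludes our setting. They find the causal order from conditional cumulant generating functions and then obtain the coefficients from covariances.

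Our ingredients are familiar. Comparing variance with mean to learn a count DAG is an idea of Park and Raskutti [2015]. Writing a thinning equation as a linear equation with uncorrelated errors is standard for integer-valued autoregressions (Al-Osh and Alzaid [1987]). The covariance formula for linear models goes back to Wright [1921], and its inverse is used for structure learning by Loh and Bühlmann [2014]. Recursive identification from second moments appears in Ghoshal and Honorio [2018] and Chen et al. [2019], under conditions on the error variances. Our edge deletion is a randomized intervention in the sense of Pearl [2009]. The step we add is to apply this intervention repeatedly to the equidispersed variables, keeping their means fixed. Every fact we use is proved below.

## 3 Poisson Branching Structural Causal Model

This section fixes the model and the notation for its moments.

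### 3.1 Problem Formulation

Let $G$ be a directed acyclic graph (DAG) on $V=\{1,\dots,d\}$, with parent sets $Pa(j)$ and child sets $Ch(j)$. A *root* is a vertex without parents, and every vertex counts as its own ancestor. A set is *ancestral* if it contains the parents of each of its members. A *collider at $j$* is a pair of edges $i\to j\leftarrow k$ with $i\ne k$, whether or not $i$ and $k$ are adjacent.

**Definition 1** (PB-SCM). *A random vector $X$ follows a PB-SCM on $G$ if*

$$X_j=\sum_{i\in Pa(j)}\alpha_{ij}\circ X_i+\epsilon_j,\qquad \epsilon_j\sim \mathrm{Pois}(\mu_j),$$

*where $\alpha_{ij}\in(0,1]$ and $\mu_j>0$. Here $\alpha_{ij}\circ X_i$ is a sum of $X_i$ Bernoulli$(\alpha_{ij})$ variables, and all Bernoulli and noise variables are mutually independent.*

Positivity of the Poisson rates is also used by Xiang et al. [2024, Eq. B.36]. A feature of the graph is *identifiable* if it is shared by all PB-SCMs on $V$ with the same distribution.

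**Goal.** Show that the skeleton and all colliders of $G$ are identifiable.

### 3.2 Preliminary

Set $\alpha_{ij}=0$ when $i\to j$ is not an edge, and let $A=(\alpha_{ij})$. Write $m=\mathbb E[X]$ and $\Sigma=\operatorname{Cov}(X)$. All moments are finite, since $X_j\le\epsilon_j+\sum_{i\in Pa(j)}X_i$.

**Definition 2** (Equidispersed set). *The overdispersion of $X_j$ is $\delta_j=\Sigma_{jj}-m_j$. The equidispersed set is $S=\{j:\delta_j=0\}$, and its complement is $R=V\setminus S$.*

## 4 Structure Learning of PB-SCM Using Mean and Covariance

We begin with an example, then describe the equidispersed set and the effect of deleting its edges, and finally state the theorem. The proofs are in Appendix A.

### 4.1 Motivating Example

Consider the triangle $1\to2$, $1\to3$, $2\to3$, with all coefficients $1/2$ and $\mu=(4,2,4)$. Its mean is $m=(4,4,8)$, and its covariance is the first matrix below:

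$$\Sigma=\begin{pmatrix}4&2&3\\2&4&3\\3&3&9\end{pmatrix},\qquad \Sigma^{*}=\begin{pmatrix}4&0&2\\0&4&2\\2&2&8\end{pmatrix}.$$

Only $X_3$ is overdispersed, so $S=\{1,2\}$, and $\Sigma_{12}>0$ reveals the edge inside $S$. Now replace $X_1,X_2$ by independent Poisson variables with the same means. The regression of $X_3$ on $(X_1,X_2)$ keeps its coefficients and its residual variance, so the new covariance $\Sigma^*$ can be computed from $m$ and $\Sigma$. All three variables are now equidispersed, and $1\to3\leftarrow2$ has become a collider with uncorrelated ends.

### 4.2 The Equidispersed Set

Up to second moments, a PB-SCM is a linear model with nonnegative coefficients.

**Lemma 1** (Linear form). *The residuals $\eta_j=X_j-\mu_j-\sum_i\alpha_{ij}X_i$ have mean zero and are uncorrelated, with variances*

$$\omega_j=m_j-\sum_i\alpha_{ij}^2m_i>0. \tag{1}$$

*With $\Omega=\operatorname{diag}(\omega_j)$, we have*

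$$\Sigma=(I-A)^{-T}\,\Omega\,(I-A)^{-1}. \tag{2}$$

*In particular, $\Sigma$ is positive definite, its entries are nonnegative, and $\Sigma_{ik}>0$ if and only if $i$ and $k$ have a common ancestor.*

The special form of the variances in (1) gives a recursion for the overdispersion.

**Lemma 2** (Overdispersion). *For every $j$,*

$$\delta_j=\sum_i\alpha_{ij}^2\,\delta_i+\sum_{i\ne k}\alpha_{ij}\alpha_{kj}\,\Sigma_{ik}. \tag{3}$$

*Hence $j\in S$ if and only if its parents lie in $S$ and are pairwise uncorrelated. In particular, $S$ is ancestral.*

Adjacent vertices are correlated, so they have no common child in $S$. This is what makes the graph inside $S$ easy to read.

**Lemma 3** (Structure inside $S$). *Let $K=(\Sigma_{SS})^{-1}$, and let $i,j,k$ denote distinct vertices of $S$.*

*(a) The vertices $i$ and $j$ are adjacent if and only if $K_{ij}<0$.*

*(b) If $j$ is adjacent to both $i$ and $k$, then $i\to j\leftarrow k$ if and only if $\Sigma_{ik}=0$.*

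### 4.3 The Cut Model

To reach the remaining edges, we delete those already examined.

**Definition 3** (Cut model). *The cut model is the PB-SCM obtained by deleting every edge inside $S$ and replacing $\mu_j$ by $m_j$ for each $j\in S$. Its graph is denoted $G^*$.*

**Lemma 4** (Moments of the cut model). *The cut model has mean $m$. Its covariance, in blocks indexed by $S$ and $R$, is*

$$\Sigma^*=\begin{pmatrix}D&DB^T\\ BD&BDB^T+C\end{pmatrix}, \tag{4}$$

*where $D=\operatorname{diag}(m_S)$, $B=\Sigma_{RS}(\Sigma_{SS})^{-1}$ and $C=\Sigma_{RR}-B\Sigma_{SS}B^T$. When $R$ is empty, this means $\Sigma^*=D$.*

Thus the moments of the cut model can be computed without knowing the graph.

### 4.4 Identifiability

Alternating Lemmas 3 and 4 exhausts the edges and gives the main result.

**Theorem 1** (Identifiability). *Two PB-SCMs on $V$ with the same mean and covariance have the same skeleton and the same colliders. In particular, the skeleton is identifiable, and the direction of $X_i\to X_j$ is identifiable whenever $X_k\to X_j$ for some $k\notin\{i,j\}$.*

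The last assertion is Theorem 7 of Xiang et al. [2024]. Triangles need no separate argument, because the edge between two parents is deleted before their child enters the equidispersed set.

### 4.5 Learning the Causal Structure

The proof amounts to the following procedure.

**Algorithm 1.** Given $(m,\Sigma)$, repeat until $\Sigma$ is diagonal:

1. Set $S=\{j:\Sigma_{jj}=m_j\}$ and $K=(\Sigma_{SS})^{-1}$.
2. Record the adjacency $i-j$ whenever $K_{ij}<0$.
3. Record the collider $i\to j\leftarrow k$ whenever $K_{ij}<0$, $K_{kj}<0$ and $\Sigma_{ik}=0$.
4. Replace $\Sigma$ by the matrix $\Sigma^*$ in (4).

**Complexity Analysis.** Each round creates a new root (see Appendix A.5), so there are at most $d-1$ rounds. Each takes $O(d^3)$ arithmetic operations.

## 5 Case Study

We work through two cases at the population level.

**A four-vertex graph.** The shopping example of Xiang et al. [2024] has edges $1\to2\leftarrow3$ and an edge from each of $1,2,3$ to $4$. In the first round, $S=\{1,2,3\}$, and $\Sigma_{13}=0$ gives the collider at $2$. In the second round, $S=V$ and the vertices $1,2,3$ are uncorrelated, which orients the three edges into $4$.

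**A coefficient equal to one.** Take the chain $1\to2\to3$ with $\alpha_{12}=1/2$, $\alpha_{23}=1$ and $\mu=(4,2,4)$. Here $S=V$, and $K_{12}=-1/6$, $K_{23}=-1/4$, $K_{13}=0$ give the correct skeleton.

However, $X_3=0$ forces $X_2=0$, so the PGF at $z_3=0$ does not depend on $z_2$. The matrix in Theorem 4 of Xiang et al. [2024] therefore has rank $1$ for the adjacent pair $\{1,2\}$, contrary to that statement. Their triangle condition fails in the same way if the vertex with two parents has a child with coefficient $1$. The rank conditions thus need an extra hypothesis, such as $\alpha_{ij}<1$ on all edges. By Theorem 1, the identifiability conclusion holds without it.

## 6 Conclusion

The skeleton and colliders of a PB-SCM are determined by its mean and covariance. The proof reads the graph on the equidispersed set, deletes those edges, and repeats. Its main limitation is that it concerns exact moments. With finite samples, the conditions in Algorithm 1 must be replaced by tests, and we have not studied how errors accumulate over the rounds. As in the original theorem, all variables are assumed to be observed.

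# Appendix

## A Proof of Identifiability

### A.1 Proof of Lemma 1

Fix a topological order. Given the variables preceding $j$, the variable $X_j$ is a sum of independent binomial variables and a Poisson variable. Thus $\eta_j$ has conditional mean $0$ and conditional variance $\mu_j+\sum_i\alpha_{ij}(1-\alpha_{ij})X_i$. The earlier residuals are functions of the conditioning variables, so they are uncorrelated with $\eta_j$. Taking expectations gives

$$m_j=\mu_j+\sum_i\alpha_{ij}m_i,\qquad \omega_j=\mu_j+\sum_i\alpha_{ij}(1-\alpha_{ij})m_i>0, \tag{5}$$

and hence (1).

Since $(I-A)^T(X-m)=\eta$, we obtain (2). The matrix $N=(I-A)^{-1}=I+A+\dots+A^{d-1}$ is nonnegative, and $N_{hi}>0$ exactly when $h$ is an ancestor of $i$. The claims about the entries of $\Sigma$ follow from $\Sigma_{ik}=\sum_h\omega_hN_{hi}N_{hk}$. ∎

### A.2 Proof of Lemma 2

The residual $\eta_j$ is uncorrelated with the parents of $j$, so $\Sigma_{jj}=\sum_{i,k}\alpha_{ij}\alpha_{kj}\Sigma_{ik}+\omega_j$. Substituting (1) gives (3). By induction along a topological order, all $\delta_j$ are nonnegative. Every term in (3) is therefore nonnegative, and $\delta_j=0$ exactly when each term vanishes. ∎

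### A.3 Proof of Lemma 3

(a) Since $S$ is ancestral, $X_S$ follows the PB-SCM on the subgraph induced by $S$. Inverting (2) for this model gives $K=(I-A_{SS})\,\Omega_{SS}^{-1}\,(I-A_{SS})^T$. For $i\ne j$, this reads

$$K_{ij}=-\frac{\alpha_{ij}}{\omega_j}-\frac{\alpha_{ji}}{\omega_i}+\sum_{l\in S}\frac{\alpha_{il}\alpha_{jl}}{\omega_l}.$$

If $i$ and $j$ are nonadjacent, the first two terms vanish and $K_{ij}\ge0$. If they are adjacent, they are correlated by Lemma 1, so they have no common child in $S$ by Lemma 2. The sum then vanishes and $K_{ij}<0$.

(b) If $i\to j\leftarrow k$, then $\Sigma_{ik}=0$ by Lemma 2. Otherwise the path $i-j-k$ is a chain or a fork, so $i$ and $k$ have a common ancestor and $\Sigma_{ik}>0$. ∎

### A.4 Proof of Lemma 4

Put $Y=X-m$. Solving $Y_R=(A_{SR})^TY_S+(A_{RR})^TY_R+\eta_R$ gives

$$Y_R=B_0Y_S+\rho,\qquad B_0=(I-A_{RR})^{-T}(A_{SR})^T,\qquad \rho=(I-A_{RR})^{-T}\eta_R. \tag{6}$$

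Since $S$ is ancestral, $Y_S$ is a linear function of $\eta_S$, so it is uncorrelated with $\rho$. Taking covariances in (6) shows that $B_0=B$ and $\operatorname{Cov}(\rho)=C$.

The cut preserves the means on $S$ and the structural equations on $R$. By (5), it preserves all means and every $\omega_j$ with $j\in R$. The set $S$ remains ancestral, so the uncorrelated decomposition (6) holds in the cut model with the same $B_0$ and the same $\operatorname{Cov}(\rho)$. The variables in $S$ are now independent Poisson variables with covariance $D$, which gives (4). ∎

### A.5 Proof of Theorem 1

Let the two models have graphs $G$ and $H$. We use induction on the number of edges of $G$. If $G$ has no edges, then $\Sigma$ is diagonal, and $H$ has no edges by Lemma 1.

Suppose that $G$ has an edge. The two models have the same set $S$, which is ancestral in both by Lemma 2. By Lemma 3, they have the same adjacencies inside $S$ and the same colliders at vertices of $S$.

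Let $j$ be the first non-root in a topological order of $G$. Its parents are roots, so they are independent Poisson variables, and Lemma 2 gives $j\in S$. The cut therefore turns $j$ into a root, and $G^*$ has fewer edges than $G$. By Lemma 4, the two cut models have the same mean and covariance. By induction, $G^*$ and $H^*$ have the same skeleton and colliders.

The edges of $G^*$ are exactly the edges of $G$ that do not lie inside $S$. The colliders of $G^*$ are exactly the colliders of $G$ at vertices outside $S$. The same holds for $H$, so $G$ and $H$ have the same skeleton and colliders. ∎

## B Additional Discussion

This appendix is not needed for Theorem 1. It recovers the PGF results of Xiang et al. [2024] and shows that their rank conditions are statements about conditional second moments.

### B.1 The Closed Form of the PGF

Let $F(z)=\mathbb E\big[\prod_iz_i^{X_i}\big]$, where $|z_i|\le1$ for all $i$.

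**Proposition 1** (Xiang et al. [2024], Theorem 1). *Define $T_i=z_i\prod_{j\in Ch(i)}(1-\alpha_{ij}+\alpha_{ij}T_j)$ recursively, starting from the sinks. Then*

$$F(z)=\exp\Big\{\sum_i\mu_i(T_i-1)\Big\}.$$

*Proof.* We use induction on $d$, the case $d=0$ being trivial. For a sink $s$,

$$\mathbb E\big[z_s^{X_s}\mid X_{V\setminus\{s\}}\big]=e^{\mu_s(z_s-1)}\prod_{i\ne s}(1-\alpha_{is}+\alpha_{is}z_s)^{X_i}.$$

Since $T_s=z_s$, it follows that $F(z)$ equals $e^{\mu_s(T_s-1)}$ times the PGF of $X_{V\setminus\{s\}}$ at the point $z_i'=z_i(1-\alpha_{is}+\alpha_{is}T_s)$. The recursion for $G-s$ at $z'$ coincides with the recursion for $(T_i)_{i\ne s}$ at $z$, so the induction hypothesis gives the formula. ∎

Multiplying out the product in $T_i$ gives their Theorem 2. Setting $z_j=0$, and hence $T_j=0$, outside a set $L$ gives their Theorem 3. Côté et al. [2024] give a recursion of this kind for trees.

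### B.2 The Rank Conditions

For $L\subseteq V$, let $F^L$ be $F$ with $z_j=0$ for all $j\notin L$. For $a,b\in L$, define

$$M^L_{ab}=\begin{pmatrix}F^L&\partial_aF^L\\ \partial_bF^L&\partial_a\partial_bF^L\end{pmatrix}\Bigg|_{z_L=\mathbf 1}.$$

**Proposition 2** (Xiang et al. [2024], Theorems 4–6, for coefficients below one). *Suppose that every coefficient is less than $1$, and let $i,j,k$ denote distinct vertices.*

*(a) $M^{\{i,j\}}_{ij}$ has rank $1$ if and only if $i$ and $j$ are nonadjacent.*

*(b) If $i,j,k$ form a triangle, then $M^{\{i,j,k\}}_{kk}$ has rank $2$ if and only if $i\to k\leftarrow j$.*

*(c) If $j$ is adjacent to $i$ and $k$, then $M^{\{i,j,k\}}_{ik}$ has rank $1$ if and only if the induced subgraph is exactly $i\to j\leftarrow k$.*

*Proof.* Let $\pi=F^L(\mathbf 1)=\Pr(X_{V\setminus L}=0)>0$. Let $Z$ have the law of $X_L$ given $X_{V\setminus L}=0$, so that its PGF is $F^L/\pi$. Then $M^L_{ab}\neq0$, and

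$$\frac{\det M^L_{ab}}{\pi^{2}}=\begin{cases}\operatorname{Cov}(Z_a,Z_b),&a\ne b,\\ \operatorname{Var}(Z_a)-\mathbb E[Z_a],&a=b.\end{cases} \tag{7}$$

To find the law of $Z$, we use the classical rescaling for a branching process conditioned on extinction (Athreya and Ney [1972]). Keep $z_j=0$ outside $L$. For $j\in L$, let $t_j$ be the value of $T_j$ at $z_L=\mathbf 1$. It is positive because every coefficient is less than $1$. For $i\in L$, dividing the recursion by its value at $z_L=\mathbf 1$ gives

$$\frac{T_i}{t_i}=z_i\prod_{j\in Ch(i)\cap L}\Big(1-\beta_{ij}+\beta_{ij}\frac{T_j}{t_j}\Big),\qquad \beta_{ij}=\frac{\alpha_{ij}t_j}{1-\alpha_{ij}+\alpha_{ij}t_j}\in(0,1).$$

Moreover, $F^L/\pi=\exp\{\sum_{i\in L}\mu_it_i(T_i/t_i-1)\}$. By Proposition 1, $Z$ has the law of the PB-SCM on the subgraph induced by $L$, with coefficients $\beta_{ij}$ and rates $\mu_it_i$.

Parts (a) and (c) now follow from (7) and the common-ancestor criterion of Lemma 1. Part (b) follows from (7) and Lemma 2, since the only overdispersed vertex of a triangle is the one with two parents. ∎
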